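\documentclass[letterpaper,11pt,oneside,onecolumn]{article}
\usepackage{amsmath, amssymb, amstext}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\SharpP}{\#\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\title{Prescribing the Number of Three-dimensional Stable Matchings with Cyclic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study which numbers occur as the number of (weakly) stable matchings of a three-dimensional instance with complete, strict, cyclic preferences. In 2018, Pashkovich and Poirrier showed that there are at least two stable matchings when each group has five agents. In 2019, Lam and Plaxton showed that larger instances may have none. In this paper, we construct an instance with exactly one stable matching for every group size $n\geq 36$. More generally, every nonnegative integer $m$ is the number of stable matchings of some instance, and the least group size for which this happens is asymptotic to $\log m/\log\log m$. We also show that, given one stable matching, it is $\NP$-complete to decide whether there is a second.
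\end{abstract}

\section{Introduction}

In the two-sided stable matching problem, a stable matching always exists~\cite{Gale}, and uniqueness is easy both to arrange and to test. The stable matching is unique if, for example, all agents can receive their first choices at once. In general, it is enough to run the algorithm of Gale and Shapley from both sides and compare the outcomes.

Much less is known for three groups. An instance of \emph{size} $n$ of the \emph{three-dimensional stable matching problem with cyclic preferences} (c3DSM) consists of disjoint groups $A$, $B$, $C$ of $n$ agents each. The groups are arranged in the cycle $A\to B\to C\to A$, and every agent has a strict preference list of all agents in the next group. A \emph{matching} $M$ is a partition of the agents into triples from $A\times B\times C$. For $(a,b,c)\in M$ we write $M(a)=b$, $M(b)=c$ and $M(c)=a$. We call $M(u)$ the \emph{partner} of $u$, and say that $u$ \emph{takes} $M(u)$.

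An agent $u$ \emph{desires} $v$ if $v$ precedes $M(u)$ on the list of $u$. A triple $(a,b,c)$ is \emph{blocking} if
\[
a\text{ desires }b\quad\text{and}\quad b\text{ desires }c\quad\text{and}\quad c\text{ desires }a\,.
\]
A matching without a blocking triple is \emph{stable}; this notion is also known as weak stability. When convenient, we write a triple starting from its agent in $B$ or in $C$.

Stable matchings of this kind tend to come in large numbers. If the agents in $A$ have distinct first choices, then all $n!$ matchings that grant these choices are stable. Eriksson, Sj\"{o}strand and Strimling~\cite{Eriksson} conjectured, for a model that contains (c3DSM), that there are always at least two stable matchings (the size $n=1$ being excluded). Pashkovich and Poirrier~\cite{Pashkovich} proved this for (c3DSM) with $n=5$. The conjecture was then refuted by instances that have no stable matching at all~\cite{Lam}. Such instances leave open the part of the conjecture that goes beyond existence.

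\begin{question}\label{q:second}
Does an instance of (c3DSM) of size $n\geq 2$ that has a stable matching always have a second one? More generally, which integers occur as the number of stable matchings, and at what size?
\end{question}

\subsection{Previous Work}

The cyclic model appears in the paper of Ng and Hirschberg~\cite{Ng}, where it is attributed to Knuth. A stable matching exists for $n\leq 3$ by Boros, Gurvich, Jaslar and Krasner~\cite{Boros}, for $n=4$ by~\cite{Eriksson}, and for $n=5$ by the SAT computation in~\cite{Pashkovich}.

Bir\'o and McDermid~\cite{Biro} proved that existence can fail, and is $\NP$-complete to decide, when lists may be incomplete. Lam and Plaxton~\cite{Lam} carried both results over to (c3DSM) by attaching a gadget to every agent, which multiplies the size by $15$. Lerner~\cite{Lerner} found a smaller gadget and an instance of size $20$ with no stable matching. A recent preprint of Atashbar~\cite{Atashbar} gives a computer-verified instance of size $7$. These works address existence, and their gadgets are not designed to determine how the auxiliary agents are matched.

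On the counting side, Escamocher and O'Sullivan~\cite{Escamocher} showed that there are exponentially many stable matchings when the agents of each group share one list. Pittel~\cite{Pittel} showed that the expected number in a uniformly random instance is $\Omega(n^2\log^2 n)$. For two groups, counting stable matchings is $\SharpP$-complete by Irving and Leather~\cite{Irving}. We know of no earlier instance of (c3DSM) with $n\geq2$ that was shown to have exactly one stable matching.

\subsection{Our Results}

We answer the first part of Question~\ref{q:second} in the negative, and the second part with asymptotically optimal size. Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:unique}
For every $n\geq 36$ there is an instance of (c3DSM) of size $n$ with exactly one stable matching.
\end{theorem}

\begin{theorem}\label{thm:all}
Let $\ell$, $m$ and $n$ be integers with $\ell\geq 2$, $0\leq m\leq \ell!$ and
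\[
n\geq \ell+7\sqrt{\ell\log \ell}+42\,.
\]
Then there is an instance of (c3DSM) of size $n$ with exactly $m$ stable matchings.
\end{theorem}

\begin{theorem}\label{thm:size}
As $m\to\infty$, the least size of an instance of (c3DSM) with exactly $m$ stable matchings is $(1+o(1))\log m/\log\log m$.
\end{theorem}

In contrast with the two-sided problem, uniqueness is hard to recognize. This remains so when the only alternative is to have $n^{(1-o(1))n}$ stable matchings.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$. Given an instance of (c3DSM) of size $n$ together with a stable matching, it is $\NP$-hard to distinguish between the following cases:
\begin{enumerate}[(i)]
\item there is no other stable matching;
\item there are at least $\lceil n-n^{\varepsilon}\rceil!$ other stable matchings.
\end{enumerate}
In particular, deciding whether there is a second stable matching is $\NP$-complete. Moreover, counting the stable matchings of an instance of (c3DSM) is $\SharpP$-complete.
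\end{theorem}

None of the proofs relies on a computer.

\section{Our Approach}
\label{sect:frame}

All our instances come from one construction, which simulates incomplete lists exactly at the cost of a constant number of agents.

An \emph{incomplete instance} $J$ of size $n\geq0$ has groups $A_J$, $B_J$, $C_J$ of $n$ agents each, but a list may contain only some of the agents in the next group. A matching of $J$ is \emph{feasible} if every agent's partner is on that agent's list. It is a \emph{perfect stable matching} if it is feasible and has no blocking triple. Note that our matchings always cover all agents, unlike those in~\cite{Biro,Lam}.

\begin{theorem}\label{thm:frame}
Given an incomplete instance $J$ of size $n$, one can construct in polynomial time an instance $J^+$ of (c3DSM) of size $n+36$ that contains the agents of $J$, and a partition $M_0$ of the new agents into triples, with the following property. The stable matchings of $J^+$ are exactly the matchings $M_0\cup M'$, where $M'$ is a perfect stable matching of $J$.
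\end{theorem}

The idea is as follows. Suppose that some agent $\gamma\in C$ is forced to take its last choice $a_0$, and that some agent $\beta\in B$ ranks $\gamma$ first but can never take it. Then no agent in $A\setminus\{a_0\}$ desires $\beta$ in a stable matching. Inserting $\beta$ into the list of such an agent therefore cuts the list off at that point. The same two agents cut all these lists at once, including those of the auxiliary agents who force $\gamma$ in the first place. Once the partners of the new agents in $A$ are determined, one of them plays the role of $\gamma$ for the group $B$, and then we proceed to $C$.

We now describe the new agents, which we call the \emph{frame}. Each agent first receives a \emph{short list}, written best first, which will be the beginning of its complete list. The short lists of the agents of $J$ are their lists in $J$. From here to the end of Section~\ref{sect:rigid}, the sets $A$, $B$, $C$ are the groups of $J^+$.

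\paragraph{The core.}
The \emph{core} consists of the twelve agents in the triples
\begin{equation}\label{eq:core}
(a_0,b_0,\gamma),\quad (a_1,b_1,c_1),\quad (a_2,b_2,c_2),\quad (a_3,b_3,c_3),
\end{equation}
which we put in $M_0$. The eleven core agents other than $\gamma$ are called \emph{roots}. The short list of a root $r$ begins with the following list $L(r)$:
\[
\begin{array}{lll}
a_0:\ b_0,\,b_1\qquad\quad & b_0:\ \gamma & \\
a_1:\ b_1 & b_1:\ c_2,\,c_3,\,c_1\qquad\quad & c_1:\ a_3,\,a_1\\
a_2:\ b_2 & b_2:\ c_1,\,c_2 & c_2:\ a_2,\,a_1\\
a_3:\ b_3,\,b_2 & b_3:\ c_3 & c_3:\ a_0,\,a_3.
\end{array}
\]

\paragraph{The gadgets.}
Every root $r$ has its own \emph{gadget} of eight agents: $s_1,s_2$ in the group of $r$, then $p_1,p_2$ in the next group, and $q_1,q_2,q_1',q_2'$ in the remaining group. We suppress their dependence on $r$. The triples $(s_1,p_1,q_1)$ and $(s_2,p_2,q_2)$ are put in $M_0$.

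Add two agents $\delta_1,\delta_2$ to $B$. These two and all agents $q_1'$, $q_2'$ are called \emph{spare}. There are four roots in $A$, four in $B$ and three in $C$, so each group has eight spare agents. We partition the spare agents arbitrarily into eight triples and put these in $M_0$. The short lists of a root and its gadget are
\[
\begin{array}{ll}
r:\ L(r),\,p_1,\,p_2\qquad\qquad & \\
s_1:\ p_1 & s_2:\ p_2\\
p_1:\ q_1,\,q_1' & p_2:\ q_1,\,q_2,\,q_2'\\
q_1:\ r,\,s_1 & q_2:\ s_2\\
q_1':\ s_1,\,M_0(q_1') & q_2':\ s_2,\,M_0(q_2').
\end{array}
\]
The use of gadgets to make a core behave as an incomplete instance is due to Lam and Plaxton~\cite{Lam}, and our gadget is a variant of the one in Lemma~1 of Lerner~\cite{Lerner}. Here the agents of $J$ get no gadgets.

\paragraph{The markers.}
Finally, we add six agents forming the triples $(a_4,\beta,c_4)$ and $(\alpha,b_5,c_5)$ of $M_0$. Thus $M_0$ has $4+22+8+2=36$ triples. The remaining short lists are
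\[
\begin{array}{ll}
a_4:\ \beta\qquad\qquad & \beta:\ \gamma,\,c_4\\
c_4:\ a_4 & \gamma:\ \text{all of } A, \text{ with } a_0 \text{ last}\\
b_5:\ c_5 & \alpha:\ \text{all of } B\setminus\{\beta\}, \text{ with } b_5 \text{ last}\\
c_5:\ \alpha & \delta_j:\ c_5,\ \text{all of } C_J,\ M_0(\delta_j)\qquad (j=1,2).
\end{array}
\]
Orders that are not specified are arbitrary. We call $\alpha$, $\beta$ and $\gamma$ the \emph{markers} of $A$, $B$ and $C$. The complete list of any agent of $J^+$ consists of its short list, then the marker of the next group unless it has already appeared, and then the rest of the next group in any order.

\section{Rigidity of the Frame}
\label{sect:rigid}

In the following three lemmas, $M$ is a stable matching of $J^+$.

\begin{lemma}\label{lem:gadget}
If a root $r$ is taken by a core agent, then $M(r)\in L(r)$.
\end{lemma}
\begin{proof}
Let $u$ be the core agent with $M(u)=r$, and suppose that $M(r)\notin L(r)$. In the gadget of $r$, the agent $q_1$ desires $r$. At least one $p_i$ does not take $q_1$, and so desires $q_1$. If $M(r)\notin\{p_1,p_2\}$, then $r$ desires this $p_i$, and $(r,p_i,q_1)$ is blocking.

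Hence $M(r)=p_j$ for some $j\in\{1,2\}$, and $M(p_j)=u$. Then $s_j$ desires $p_j$, and $p_j$ desires both $q_j$ and $q_j'$. Neither of these two takes $r$, and at least one of them does not take $s_j$. That one desires $s_j$, so it forms a blocking triple with $s_j$ and $p_j$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:core}
The matching $M$ contains the four triples~\eqref{eq:core}.
\end{lemma}
\begin{proof}
Let $R$ be the set of roots other than $b_0$. The triples $(a,b,c)$ inside $R$ with $b\in L(a)$, $c\in L(b)$ and $a\in L(c)$ are
\begin{alignat*}{3}
T_1&=(a_0,b_1,c_3),\qquad & T_2&=(a_1,b_1,c_2),\qquad & T_3&=(a_2,b_2,c_2),\\
T_4&=(a_3,b_2,c_1), & T_5&=(a_3,b_3,c_3), & T^*&=(a_1,b_1,c_1).
\end{alignat*}
Read the indices of $T_1,\ldots,T_5$ modulo $5$. Two of these five triples meet only if they are consecutive. The triples $T_i$ and $T_{i+1}$ share exactly one agent, who prefers its partner in $T_{i+1}$ to its partner in $T_i$.

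Suppose that $u\in R$ and $v=M(u)\in L(u)\setminus\{b_0\}$. Then $v\in R$, and Lemma~\ref{lem:gadget} gives $w=M(v)\in L(v)$. So $w$ is a root, and the lemma also gives $u=M(w)\in L(w)$. Since $u\neq\gamma$, we have $w\neq b_0$. Thus $(u,v,w)$ is one of the six triples above. We have shown:
\begin{enumerate}
\item[($*$)] If $u\in R$ and the triple of $M$ containing $u$ is none of $T_1,\ldots,T_5,T^*$, then $u$ desires every agent in $L(u)$, unless $u=a_0$ and $M(a_0)=b_0$.
\end{enumerate}

Assume that $M(a_0)\neq b_0$. If neither $T_1$ nor $T_2$ is in $M$, then $T_1$ is blocking. Indeed, each of its agents either falls under~($*$) or is matched in $T_5$ or $T^*$, where its partner is worse than in $T_1$. So $M$ contains $T_1$ or $T_2$, and hence $T^*\notin M$. Now, for any $i$, if neither $T_i$ nor $T_{i+1}$ is in $M$, then each agent of $T_i$ either falls under~($*$) or is matched in $T_{i-1}$, and $T_i$ is blocking. Therefore $M$ contains exactly one of $T_i$ and $T_{i+1}$ for every $i$. This is impossible because $5$ is odd.

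Hence $M(a_0)=b_0$, and $M(b_0)=\gamma$ by Lemma~\ref{lem:gadget}. The triples $T_3$ and $T_5$ avoid $a_0$ and are disjoint from $T^*$. So for $i\in\{3,5\}$ the argument above still shows that $M$ contains $T_i$ or $T_{i+1}$. From $T_1\notin M$ we get in turn $T_5\in M$, $T_4\notin M$, $T_3\in M$ and $T_2\notin M$. Finally $T^*\in M$, since otherwise $T^*$ is blocking by~($*$).
\end{proof}

\begin{lemma}\label{lem:elim}
Let $X$ be $A$ or $B$, and suppose that every agent in $X\setminus\{\beta\}$ has its partner on its short list. Then $M(u)=M_0(u)$ for every frame agent $u\in X$.
\end{lemma}
\begin{proof}
We go through the agents of $X$. Those that belong to $J$ take agents of $J$, and so they take all agents of $J$ in the next group. The conclusion holds for core agents by Lemma~\ref{lem:core}. It also holds for those of the agents $s_1$, $s_2$, $q_2$, $a_4$, $b_5$ that lie in $X$, because their short lists have one entry.

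An agent $q_1\in X$ cannot take its root, which is taken by a core agent, so it takes $s_1$. An agent $q_i'\in X$ cannot take $s_i$, which is taken by $q_i$, so it takes $M_0(q_i')$. If $X=B$, then $c_5$ and all of $C_J$ are already taken, so $\delta_j$ takes $M_0(\delta_j)$. Thus the spare agents of $X$ take all spare agents of the next group. It follows that each $p_1\in X$ takes $q_1$, and then that each $p_2\in X$ takes $q_2$.

One agent of $X$ remains, namely $\alpha$ or $\beta$, and it takes the one remaining agent of the next group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Let $M$ be a stable matching of $J^+$. We treat the groups in turn.

By Lemma~\ref{lem:core}, the agent $\beta$ desires $\gamma$, and $\gamma$ desires every agent in $A\setminus\{a_0\}$. So no agent in $A\setminus\{a_0\}$ desires $\beta$. In particular $M(a_4)=\beta$. Every agent in $A\setminus\{a_0,a_4\}$ then has a partner that precedes $\beta$, and hence is on its short list. The partners of $a_0$ and $a_4$ are on their short lists too. By Lemma~\ref{lem:elim}, the matchings $M$ and $M_0$ agree on the frame agents in $A$.

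In particular $M(\alpha)=b_5$, so $\alpha$ desires every agent in $B\setminus\{\beta,b_5\}$. At least one $\delta_j$ does not take $c_5$, and so desires $c_5$. Since $(\alpha,\delta_j,c_5)$ is not blocking, we have $M(c_5)=\alpha$, and therefore $M(b_5)=c_5$. Next, $\gamma$ desires $\alpha$, so no agent in $B\setminus\{\beta,b_5\}$ desires $\gamma$. Among these agents, $b_0$ takes $\gamma$, and all others have partners that precede $\gamma$. Thus Lemma~\ref{lem:elim} applies to $B$. We conclude that $M=M_0\cup M'$ for a matching $M'$ of the agents of $J$, in which the agents of $A_J\cup B_J$ have partners on their short lists.

Let $c\in C_J$. Since $\alpha$ desires $\delta_1$ and $\delta_1$ desires $c$, the agent $c$ does not desire $\alpha$. It does not take $\alpha$ either, so its partner is on its short list. Hence $M'$ is feasible. A blocking triple for $M'$ would also block $M$, so $M'$ is a perfect stable matching of $J$.

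Conversely, let $M'$ be a perfect stable matching of $J$, and consider $M_0\cup M'$. The agents of $J$ desire exactly the agents that they desire under $M'$ in $J$. So a blocking triple containing an agent of $J$ would lie in $J$ and block $M'$. It remains to rule out blocking triples inside the frame. Arrange the frame agents into classes in the following order:
\begin{gather*}
\{\beta\},\quad\{\gamma\},\quad\{\alpha\},\quad\{\delta_1,\delta_2\},\quad\{\text{all }p_2\},\quad\{\text{all }q_1,q_1',q_2'\},\\
\{b_1,b_2\},\quad\{c_1,c_3\},\quad\{\text{all other frame agents}\}.
\end{gather*}
The agents of the last class have their first choices. The short lists show that every other frame agent desires, within the frame, only agents of later classes. So there is no blocking triple.
\end{proof}

Adding to $J$ three new agents $a$, $b$, $c$ with the lists $a:b$, $b:c$ and $c:a$ does not change the number of perfect stable matchings. We call this \emph{padding}.

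\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The incomplete instance of size $0$ has exactly one perfect stable matching, the empty one. Pad it $n-36$ times and apply Theorem~\ref{thm:frame}.
\end{proof}

\section{Counting}
\label{sect:count}

By Theorem~\ref{thm:frame}, we may now work with incomplete instances. The next lemma provides those needed for both Theorem~\ref{thm:all} and Theorem~\ref{thm:hard}.

Let $G$ be a graph whose vertex set $V$ is partitioned into nonempty classes $V_1,\ldots,V_k$. A \emph{transversal} is a set with exactly one vertex in each class. It is \emph{independent} if no two of its vertices are adjacent. We write $[N]=\{1,\ldots,N\}$.

\begin{lemma}\label{lem:encode}
Let $N\geq0$, and let a function $h_v:[N]\to[N]$ be given for every $v\in V$. There is an incomplete instance of size $N+|V|+k+1$ whose perfect stable matchings are in bijection with the pairs $(X,\pi)$ such that
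\begin{enumerate}[(i)]
\item $X$ is an independent transversal of $G$;
\item $\pi$ is a permutation of $[N]$ with $\pi(j)\leq h_v(j)$ for all $v\in X$ and $j\in[N]$.
\end{enumerate}
The instance and the bijection are computable in time polynomial in $N+|V|$.
\end{lemma}
\begin{proof}
We introduce agents $a_v,b_v,c_v$ for $v\in V$, agents $a^i,b^i,c^i$ for $i\in[k]$, and agents $x_j,y_j,z_j$ for $0\leq j\leq N$. In each case the three agents lie in $A_J$, $B_J$ and $C_J$, respectively. For $v\in V_i$, let $\Gamma(v)$ be the set of neighbors of $v$ in $V_{i+1}\cup\cdots\cup V_k$. For $i\in[k]$, $v\in V_i$ and $j\in[N]$ the lists are as follows, where a set stands for its elements in any order:
\[
\begin{array}{ll}
a_v:\ b_v & a^i:\ \{b_w:w\in V_i\},\,b^i\\
b_v:\ c_v,\,z_0,\,\{c_w:w\in\Gamma(v)\},\,c^i\qquad & b^i:\ \{c_w:w\in V_i\}\\
c_v:\ a_v,\,a^1,\ldots,a^i & c^i:\ \{a_w:w\in V_i\}\\[1ex]
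x_0:\ y_0 & x_j:\ y_1,\ldots,y_N\text{, with insertions}\\
y_0:\ z_0 & y_j:\ z_j\\
z_0:\ x_1,\ldots,x_N,\,x_0 & z_j:\ x_1,\ldots,x_N.
\end{array}
\]
Into the list of $x_j$ we insert every agent $b_v$, $v\in V$, so that it precedes $y_t$ exactly when $t>h_v(j)$.

We first find the feasible matchings. Every $a_v$ takes $b_v$. Hence $a^i$ takes $b^i$, and there is a permutation $\pi$ of $[N]$ such that $x_j$ takes $y_{\pi(j)}$. So the matching contains $(x_0,y_0,z_0)$ and the triples $(x_j,y_{\pi(j)},z_{\pi(j)})$. Now consider $i=k,k-1,\ldots,1$ in turn. The agent $b^i$ takes $c_v$ for some $v\in V_i$. The agent $z_0$ and, by induction, all agents $c_w$ of later classes are already taken. So $b_v$ takes $c^i$, and then $b_w$ takes $c_w$ for every other $w\in V_i$. This gives the triples
\[
(a^i,b^i,c_v),\qquad (a_v,b_v,c^i),\qquad (a_w,b_w,c_w)\quad\text{for } w\in V_i\setminus\{v\}.
\]
The selected vertices $v$ form a transversal $X$. Conversely, these triples form a feasible matching for every transversal $X$ and every permutation $\pi$.

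Consider a blocking triple $(a,b,c)$ of this matching. As $a$ desires someone, it is some $a^i$ or some $x_j$ with $j\in[N]$. As $b$ is desired by $a$ and desires someone, $b=b_v$ with $v\in X$. So $c$ is $c_v$, or $z_0$, or $c_w$ with $w\in\Gamma(v)$.

If $a=a^i$, then $v\in V_i$. The agent $c_v$ takes $a^i$, and $z_0$ does not list $a^i$. An agent $c_w$ with $w\in\Gamma(v)$ desires $a^i$ if and only if $w\in X$. So a blocking triple of this kind exists exactly when (i) fails.

If $a=x_j$, then $c=z_0$, and $z_0$ does desire $x_j$. The agent $x_j$ desires $b_v$ if and only if $\pi(j)>h_v(j)$. So a blocking triple of this kind exists exactly when (ii) fails.
\end{proof}

To obtain exactly $m$ stable matchings, we store the digits of $m$ in the edges of a bipartite graph. The number of vertices needed is then only of the order of the square root of the number of digits.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
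Put
\[
q=\left\lceil\sqrt{\ell/\log \ell}\,\right\rceil,\qquad T=\lfloor \ell/q\rfloor,\qquad S=\lfloor q\log_2 \ell\rfloor .
\]
Dividing with remainder by $(Tq)!,((T-1)q)!,\ldots,0!$ in turn, write $m=\sum_{t=0}^T d_t\,(tq)!$. The ratio $\ell!/(Tq)!$ and the ratios $((t+1)q)!/(tq)!$ for $t<T$ are at most $\ell^q$. Hence $0\leq d_t\leq \ell^q<2^{S+1}$. Expanding each $d_t$ in binary, we get
\[
m=\sum_{t=0}^T\sum_{s=0}^S \eta_{t,s}\,2^s\,(tq)!\,,\qquad \eta_{t,s}\in\{0,1\}.
\]

Let $G$ have the classes $V_1=\{v_0,\ldots,v_T\}$ and $V_2=\{w_0,\ldots,w_S\}$, with $v_t$ adjacent to $w_s$ exactly when $\eta_{t,s}=0$. Let $N=\ell+S+1$ and
\[
h_{v_t}(j)=\begin{cases}\max\{j,tq\} & j\leq \ell,\\ N & j>\ell,\end{cases}
\qquad
h_{w_s}(j)=\begin{cases}N & j\leq \ell,\\ j+1 & \ell<j\leq \ell+s,\\ j & j>\ell+s.\end{cases}
\]
The function $g=\min\{h_{v_t},h_{w_s}\}$ is nondecreasing and satisfies $g(j)\geq j$. Choosing $\pi(1),\pi(2),\ldots$ in order, we see that the number of permutations with $\pi(j)\leq g(j)$ for all $j$ is
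\[
\prod_{j=1}^N\bigl(g(j)-j+1\bigr)=2^s\,(tq)!\,.
\]
So Lemma~\ref{lem:encode} gives an incomplete instance with exactly $m$ perfect stable matchings, and its size is $\ell+T+2S+6$. We have $T\leq\sqrt{\ell\log \ell}$. Since $q\leq2\sqrt{\ell/\log \ell}$, we also have $S\leq3\sqrt{\ell\log \ell}$. Thus the size is at most $n-36$. Pad the instance to size $n-36$ and apply Theorem~\ref{thm:frame}.
\end{proof}

The trivial bound of $(n!)^2$ stable matchings shows that the size in Theorem~\ref{thm:all} is asymptotically optimal up to a factor of two. To remove this factor, the following auxiliary estimate is enough. Its proof uses the known device of conditioning on a few variables to make the others nearly independent; see Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{Raghavendra}.

\begin{lemma}\label{lem:upper}
An instance of (c3DSM) of size $n\geq2$ has at most $\bigl(e^6n\,(2\log^2n+3)\bigr)^n$ stable matchings.
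\end{lemma}
\begin{proof}
We may assume that there is a stable matching. Let $M$ be a uniformly random one. We write $H$ for entropy and $I$ for mutual information. For a set $U$ of agents, let $M_U=(M(u))_{u\in U}$ and
\begin{align*}
\Phi(U)&=\frac1n\sum_{u\in B\cup C}H\bigl(M(u)\mid M_U\bigr),\\
D_U(a,b,c)&=I\bigl(M(a);M(b)\mid M_U\bigr)+I\bigl(M(a),M(b);M(c)\mid M_U\bigr).
\end{align*}
Let $D_U$ be the sum of $D_U(a,b,c)$ over $A\times B\times C$. For $a\in A$ and $b'\in B$, the difference $\Phi(U)-\Phi(U\cup\{a,b'\})$ is at least
\[
\frac1n\sum_{b\in B}I\bigl(M(a);M(b)\mid M_U\bigr)+\frac1n\sum_{c\in C}I\bigl(M(a),M(b');M(c)\mid M_U\bigr).
\]
The average of this expression over $a$ and $b'$ is $D_U/n^3$. Start with $U=\emptyset$. As long as $D_U>2n^2\log^2n$, add a pair $\{a,b'\}$ to $U$ that decreases $\Phi$ by more than $2(\log^2n)/n$. Since $0\leq\Phi\leq2\log n$, there are at most $n/\log n$ steps. The final set $U$ satisfies
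\begin{equation}\label{eq:pin}
D_U\leq2n^2\log^2n\qquad\text{and}\qquad H(M_U)\leq|U|\log n\leq2n\,.
\end{equation}

Now condition on a value $z$ of $M_U$. For an agent $u$ and an agent $v$ of the next group, let $d(u,v)$ be the conditional probability that $u$ desires $v$, let $p(u,v)$ be the conditional probability that $M(u)=v$, and let $f=d+p$. Let $K_z(a,b,c)$ be the relative entropy of the conditional law of $(M(a),M(b),M(c))$ with respect to the product of its three marginals. Then $\E_zK_z(a,b,c)=D_U(a,b,c)$.

The event that $(a,b,c)$ is blocking has probability $0$ under the conditional law, and probability $x=d(a,b)d(b,c)d(c,a)$ under the product law. Hence $K_z(a,b,c)\geq-\log(1-x)\geq x$. As $0\leq d\leq f\leq1$, it follows that
\[
w(a,b,c):=f(a,b)f(b,c)f(c,a)\leq K_z(a,b,c)+p(a,b)+p(b,c)+p(c,a)\,.
\]
So the sum $W_z$ of $w(a,b,c)$ over all triples satisfies $\E_zW_z\leq D_U+3n^2$.

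Give each matching the product of the weights $w$ of its triples. The weight of $M$ is then $\prod_uf(u,M(u))$, and the total weight of all matchings is at most $W_z^n/n!$. By Gibbs' inequality,
\[
H(M\mid M_U=z)\leq\log\frac{W_z^n}{n!}+\sum_{u}\ \sum_{v:\,p(u,v)>0}p(u,v)\log\frac1{f(u,v)}\,.
\]
For fixed $u$, the intervals $(d(u,v),f(u,v)]$ have lengths $p(u,v)$ and partition $(0,1]$. So each of the $3n$ inner sums is at most $\int_0^1\log(1/t)\,dt=1$. Averaging over $z$ and using Jensen's inequality and~\eqref{eq:pin}, we obtain
\[
H(M)=H(M_U)+H(M\mid M_U)\leq5n+n\log\bigl(2n^2\log^2n+3n^2\bigr)-\log n!\,.
\]
The number of stable matchings is $e^{H(M)}$, and $n!\geq(n/e)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The least $\ell$ with $\ell!\geq m$ is $(1+o(1))\log m/\log\log m$, so Theorem~\ref{thm:all} gives the upper bound. If an instance of size $n$ has $m$ stable matchings and $m\to\infty$, then $n\to\infty$, and Lemma~\ref{lem:upper} gives $\log m\leq(1+o(1))\,n\log n$. This implies the lower bound.
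\end{proof}

\section{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\psi$ be a CNF formula in which every clause has between one and four literals and every variable occurs. Define a graph $G_\psi$ with one class for each clause. The vertices of this class are the assignments to the variables of the clause that satisfy it. Two vertices of different classes are adjacent if they disagree on some variable. The independent transversals of $G_\psi$ then correspond bijectively to the satisfying assignments of $\psi$.

Lemma~\ref{lem:encode} with $N=0$, followed by Theorem~\ref{thm:frame}, is thus a reduction from 3-SAT to (c3DSM) that preserves the number of solutions. Stability can be checked in polynomial time, so counting stable matchings is $\SharpP$-complete.

For the first statement, let $\varphi$ be a 3-CNF formula with variables $\xi_1,\ldots,\xi_r$ and with $\sigma$ satisfying assignments. We plant one extra solution in the standard way. Take a new variable $\zeta$, add the literal $\zeta$ to every clause, and add the clauses $\lnot\zeta\lor\xi_i$ for $i\in[r]$. The resulting formula $\psi$ has $\sigma$ satisfying assignments in which $\zeta$ is False. It has exactly one in which $\zeta$ is True, namely the assignment of True to all variables.

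Every vertex $v$ of $G_\psi$ assigns a value to $\zeta$. Let $V$ be the vertex set of $G_\psi$, let $k$ be the number of classes, and put $\Delta=|V|+k+37$ and $N=\Delta^{\lceil1/\varepsilon\rceil}$. Define $h_v(j)=j$ if $v$ assigns True to $\zeta$, and $h_v(j)=N$ otherwise. In the first case only the identity permutation is allowed, and in the second case all permutations are. Lemma~\ref{lem:encode} and Theorem~\ref{thm:frame} give, in polynomial time, an instance of size $n=N+\Delta$ with exactly
\[
1+\sigma\cdot N!
\]
stable matchings, together with the stable matching that comes from the planted assignment. Since $\Delta\leq n^{\varepsilon}$, we have $N\geq\lceil n-n^{\varepsilon}\rceil$. So case (i) holds if $\varphi$ is unsatisfiable, and case (ii) holds otherwise.
\end{proof}

\section{Discussion}

The second stable matching found by Pashkovich and Poirrier for $n=5$ is not a general consequence of having a first one. In larger instances every count occurs, and the counts at size $n$ include all integers from $0$ to $n^{(1-o(1))n}$.

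We did not try to minimize the constant $36$. Of the $108$ frame agents, $88$ belong to the gadgets, whose only purpose is to prove Lemma~\ref{lem:gadget}. We do not know whether an instance with exactly one stable matching exists for any $n$ with $6\leq n\leq35$. In view of the instance of size $7$ in~\cite{Atashbar}, the smallest such size may be within reach of a computer search for solutions of the at-most-one formulation in~\cite{Pashkovich}.

\end{document}
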